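# THE EXACT TRADE-OFF BETWEEN WEAK AND STRONG EFFICIENCY IN THE KIEFER–WOLFOWITZ PROBLEM WITH A CUBIC REMAINDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all sequential algorithms that locate the maximizer of a strongly concave function on $\mathbb R^d$ from values observed in Gaussian noise. The Hessian is bounded and Lipschitz, the second-order Taylor remainder at the maximizer is locally at most $L\|x\|_1^3$, and the error, multiplied by the Hessian, is measured coordinate by coordinate. We prove that an algorithm whose error is $o((\ln\ln n/n)^{1/3})$ in probability has almost sure efficiency at most $1/2$, and that this value is attained. The bound applies in particular to every algorithm with the optimal weak rate $n^{-1/3}$. For algorithms with Gaussian or sub-Gaussian limit laws, we determine all jointly attainable bounds on the bias, the variance and the iterated logarithm constant. The resulting frontier between weak and strong efficiency is $e_w+2e_s=1$, although each efficiency alone can equal $1$.

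*2020 Mathematics Subject Classification:* 62L20, 60F15, 62G20.

*Key words:* Kiefer–Wolfowitz problem, law of the iterated logarithm, asymptotic efficiency, sequential design.

## 1. Introduction

Kiefer and Wolfowitz [10], and Blum [1] in several dimensions, showed how to locate the maximizer $\theta$ of a function $f$ from noisy values. Their algorithm is a gradient method in which the gradient is replaced by central differences of width $c_n$. For functions with a Lipschitz Hessian, the best rate in probability after $n$ observations is $n^{-1/3}$ (Chen [3], Polyak and Tsybakov [16]). Dippon and Renz [4] adapted to this setting the averaging principle of Ruppert and Polyak (see [15]).

Mokkadem and Pelletier [14] proved a compact law of the iterated logarithm for averaged algorithms, and observed a difference between their two examples. One tuning of the averaged Robbins–Monro algorithm is optimal both weakly and almost surely. The averaged Kiefer–Wolfowitz algorithm needs two: $c_n\asymp n^{-1/6}$ gives the weak rate $n^{-1/3}$, whereas $c_n\asymp(\ln\ln n/n)^{1/6}$ gives the strong rate
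$$r_n=\left(\frac{2\ln\ln n}{n}\right)^{1/3}.$$
Each tuning misses the other rate. This leaves open whether the conflict belongs to that algorithm or to the problem.

We answer this question for the model of Section 2, in which the noise is Gaussian and the Taylor remainder at $\theta$ is bounded by $L\|x\|_1^3$. The two rates can be reached together, but at a cost that no algorithm avoids. Define an efficiency as the cube of the ratio between the best possible constant and the constant achieved, so that it is a ratio of numbers of observations. We obtain two results.

- If the error is $o(r_n)$ in probability, however slowly, then the strong efficiency $e_s$ is at most $1/2$, and this bound is attained. The weak rate $n^{-1/3}$ is compatible with $e_s$ if and only if $e_s<1/2$.
- Among algorithms with Gaussian or sub-Gaussian limit laws, positive weak and strong efficiencies are jointly attainable if and only if
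$$e_w+2e_s\le1. \tag{1}$$

The efficiencies add in (1) because the two criteria need observations at different distances from $\theta$, so they must share the budget. The factor $2$ has another cause. An algorithm that is accurate in probability must, when the data are typical of some function of the class, return almost exactly the maximizer of that function. Along a trajectory, the data will occasionally be typical of a function whose cubic remainder is opposite to the true one. This replaces $L$ by $2L$.

Sharp results close to ours concern one criterion at a time. Lam, Li and Zhang [11] study gradient estimation under the same type of remainder bound, with a fixed budget and a nonadaptive design. They find the exact minimax risk among linear estimators when $d=1$, and bounds up to constant factors for nonlinear ones. Lam, Zhang and Zhang [12] optimize the weights of recursive finite differences. Recent lower bounds for derivative-free optimization, such as [19], concern orders of magnitude. Farrell [9] and Duchi and Haque [6] prove that an iterated logarithm is unavoidable in time-uniform inference from i.i.d. data. We know of no earlier result on the joint attainability of weak and strong efficiency in the Kiefer–Wolfowitz problem.

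Several of our tools are borrowed. Pointwise remainder classes and truncated weights go back to Sacks and Ylvisaker [17], and our perturbations are smoothed versions of the extremal function in [11]. Their use follows the method of the hardest one-dimensional subproblem (Donoho [5], Low [13]). Errors of nested tests are accumulated as in [6], and accuracy at one function is turned into errors at another as in Brown and Low [2]. Two estimators are combined by a limited translation rule, in the manner of Efron and Morris [7].

Section 2 states the results. Section 3 applies them to the averaged Kiefer–Wolfowitz algorithm and describes algorithms that attain the frontier. Section 4 contains the proofs.

## 2. Assumptions and main results

For $x\in\mathbb R^d$ we write $|x|=\sum_i|x_i|$, $\|x\|=\max_i|x_i|$, and $\|x\|_2$ for the Euclidean norm. The canonical basis is $(e_1,\dots,e_d)$.

An *algorithm* chooses points $X_n\in\mathbb R^d$, observes
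$$Y_n=f(X_n)+\xi_n,$$
and returns estimates $\theta_n$. Here $X_n$ is a measurable function of $(U,Y_1,\dots,Y_{n-1})$, $\theta_n$ is a measurable function of $(U,Y_1,\dots,Y_n)$, and $U$ is a random seed independent of $(\xi_n)$. Thus $n$ counts observations. The algorithm may depend on $d$ and on the constants $L,\sigma>0$ below, but not on $f$.

**(A1)** $f$ is twice differentiable, $D^2f$ is Lipschitz, and $-a_2I\le D^2f\le-a_1I$ on $\mathbb R^d$ for some $a_2\ge a_1>0$. We denote the maximizer by $\theta=\theta(f)$ and set $H=D^2f(\theta)$.

**(A2)** For all $x$ in a neighbourhood of $0$,
$$\left|f(\theta+x)-f(\theta)-\tfrac12x^THx\right|\le L|x|^3.$$

**(A3)** The $\xi_n$ are independent and $\mathcal N(0,\sigma^2)$-distributed.

Let $\mathcal F_L$ be the class of functions satisfying (A1) and (A2). The constants in (A1) and the neighbourhood in (A2) may depend on $f$. We measure the error by
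$$\Delta_n=H(\theta_n-\theta),$$
which equals $\nabla f(\theta_n)$ up to $O(\|\theta_n-\theta\|^2)$. Given $S,b,s>0$, we consider four properties of an algorithm.

**(P1)** *Strong bound $S$.* For every $f\in\mathcal F_L$, $\limsup_n\|\Delta_n\|/r_n\le S$ a.s.

**(P2)** *Improvement in probability.* For every $f\in\mathcal F_L$, $\Delta_n/r_n\to0$ in probability.

**(P3)** *Optimal weak rate.* $\lim_{x\to\infty}\sup_{f\in\mathcal F_L}\limsup_n\mathbb P_f(n^{1/3}\|\Delta_n\|>x)=0$.

**(P4)** *Weak bound $(b,s)$.* For every $f\in\mathcal F_L$, the sequence $(n^{1/3}\Delta_n)$ is tight, and each coordinate $Q$ of each of its subsequential limits in distribution satisfies
$$\mathbb Ee^{uQ}\le\exp\left(b|u|+s^2u^2/2\right)\quad\text{for all }u\in\mathbb R.$$

We have (P4) $\Rightarrow$ (P3) $\Rightarrow$ (P2). Moreover, (P4) holds if, for every $f\in\mathcal F_L$, there are nonrandom vectors $m_n$ such that
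$$n^{1/3}\Delta_n-m_n\xrightarrow{\mathcal D}\mathcal N(0,s^2I),\qquad\limsup_n\|m_n\|\le b. \tag{2}$$

The constants in our results come from the function
$$\varphi(y)=3y\int_0^1(z-y)_+^2\frac{dz}{z},\qquad y>0.$$
It equals $\frac32y-6y^2+\frac92y^3-3y^3\ln y$ on $]0,1]$ and vanishes for $y\ge1$. Let $y_*\in\,]0,1[$ be a point where it reaches its maximum $K$, and set
$$\Lambda=\frac{d\sigma^2L}{K}.$$
We have $K\ge\varphi(1/4)>0.135$; numerically, $y_*\approx0.228$ and $K\approx0.136$.

Our first result makes no assumption on limit laws.

**Theorem 1.** *Assume* (A3) *and let $S>0$.*

1) *There is an algorithm with strong bound $S$ if and only if $S^3\ge\Lambda$.*

2) *There is an algorithm with strong bound $S$ that satisfies* (P2) *if and only if $S^3\ge2\Lambda$.*

3) *There is an algorithm with strong bound $S$ that satisfies* (P3) *if and only if $S^3>2\Lambda$.*

The second gives the whole frontier.

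**Theorem 2.** *Assume* (A3) *and let $b,s,S>0$.*

1) *There is an algorithm with weak bound $(b,s)$ if and only if $\dfrac{4\Lambda}{27bs^2}\le1$.*

2) *There is an algorithm with both weak bound $(b,s)$ and strong bound $S$ if and only if*
$$\frac{4\Lambda}{27bs^2}+\frac{2\Lambda}{S^3}\le1. \tag{3}$$

*In both parts, the algorithm can be chosen to satisfy* (2).

Set $W^2=b^2+s^2$. For given $W$, the largest value of $bs^2$ is $2W^3/(3\sqrt3)$. The best separate constants are therefore given by $W_*^3=2\Lambda/(3\sqrt3)$ and $S_*^3=\Lambda$, and we obtain the following.

**Corollary 1.** *Assume* (A3), *let $W,S>0$, and set $e_w=(W_*/W)^3$ and $e_s=(S_*/S)^3$. Some algorithm has strong bound $S$ and a weak bound $(b,s)$ with $b^2+s^2=W^2$ if and only if $e_w+2e_s\le1$.*

The jump in Theorem 1 does not depend on the pointwise form of (A2). In dimension one, it persists under the usual global smoothness condition.

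**Theorem 3.** *Assume* (A3), *let $d=1$, and replace $\mathcal F_L$ in* (P1) *and* (P2) *by the subclass of functions whose second derivative is $6L$-Lipschitz. Every algorithm with strong bound $S$ that satisfies* (P2) *has*
$$S^3\ge\tfrac{27}{2}\sigma^2L>1.8\,\Lambda,$$
*whereas $S^3=\Lambda$ is attainable without* (P2).

**Remark 1.** The existence statements hold for any i.i.d. centred noise of variance $\sigma^2$. Only the lower bounds use normality.

**Remark 2.** Third derivatives are not assumed continuous at $\theta$. This matters, since continuity would allow the leading bias to be removed by the higher-order differences of Fabian [8].

**Remark 3.** Corollary 1 is restricted to algorithms satisfying (P4). Theorem 1 applies to all algorithms, but we do not determine the exact frontier for the mean squared error when the limit laws are arbitrary.

## 3. Applications to averaged algorithms

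### 3.1. The averaged Kiefer–Wolfowitz algorithm

Let $\overline Z_k$ be the averaged iterate after $k$ steps, and suppose that $kc_k^6/\ln\ln k\to c>0$. Under the hypotheses of Corollary 3 in [14], the limit set of
$$\sqrt{\frac{kc_k^2}{2\ln\ln k}}\;H(\overline Z_k-\theta)$$
is a.s. the Euclidean ball with radius $\sigma/\sqrt3$ and centre $-\frac{\sqrt{2c}}6(\partial_i^3f(\theta))_{i\le d}$.

Apply this to a function of $\mathcal F_L$ equal to $-\frac12\|x\|_2^2+Lx_1^3$ near $0$. Since $k$ steps use $n=2dk$ observations,
$$\limsup_n\frac{\|\Delta_n\|}{r_n}=d^{1/3}\left(2Lc^{1/3}+\sigma\sqrt{2/3}\,c^{-1/6}\right)\ge(9d\sigma^2L)^{1/3}\quad\text{a.s.}$$
The strong efficiency of this algorithm is thus at most $1/(9K)<0.83$. The loss is removed by tapering the weights $c_j^2$ of [4], as follows.

### 3.2. A tapered averaged algorithm

The algorithm consists of rounds of central differences, centred at points provided by a pilot procedure of negligible cost.

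*Pilot.* Set $\zeta_0=0$. At stage $m\ge1$, put $a=m^{-3}$ and average $m^{18}$ observations at each of the points $\zeta_{m-1}\pm ae_i$ and $\zeta_{m-1}\pm ae_i\pm ae_j$. The first and second central differences of these averages give a vector $D'_m$ and a matrix $\Gamma_m$. Replace $\Gamma_m$ by $-I$ if it is singular, and set $\zeta_m=\zeta_{m-1}+m^{-1/2}D'_m$. Stage $m$ is performed just before round $m^{20}$. These exponents are chosen only to keep the proof short.

*Rounds.* Let $c_k=c(\ell_k/k)^{1/6}$ with $c>0$, where $\ell_k=1$ (*weak tuning*) or $\ell_k=2\ln\ln(k+15)$ (*strong tuning*). In both cases $(c_k)$ decreases. At round $k$, let $(z_k,H_k)$ be the latest pair $(\zeta_m,\Gamma_m)$. Writing $Y(x)$ for a new observation at $x$, compute
$$D_k=\left(\frac{Y(z_k+c_ke_i)-Y(z_k-c_ke_i)}{2c_k}\right)_{1\le i\le d}.$$
If $k$ rounds are complete at time $n$, return $\widehat H_n=H_k$ and
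$$\theta_n=\sum_{j=1}^kw_{k,j}\left(z_j-H_k^{-1}D_j\right),\qquad w_{k,j}\propto c_j^2\left(1-y_*\frac{c_j^2}{c_k^2}\right)_+,\quad\sum_{j=1}^kw_{k,j}=1. \tag{4}$$

The weak tuning attains $e_w=1$ and the strong tuning attains $e_s=1$. The frontier (3) is attained by running both on disjoint sets of times, and projecting the first estimate onto a box around the second; see (6).

## 4. Proofs

Theorems 1 and 2 follow from two lemmas. The first describes the algorithm (4).

**Lemma 1.** *Let the $\xi_n$ be i.i.d., centred, with variance $\sigma^2$. Let $b,s>0$ be such that $q=4\Lambda/(27bs^2)\le1$, and run* (4) *on a nonrandom set of times of density $q$. For each tuning, $c$ can be chosen so that the following holds for every $f\in\mathcal F_L$.*

1) *With the weak tuning,* (2) *holds.*

2) *With the strong tuning, $\|\Delta_n\|\le\beta_n+\rho_n$, where $\beta_n\sim br_n$ is nonrandom and independent of $f$, and*
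$$\limsup_n\rho_n/r_n\le s\ \text{ a.s.},\qquad\rho_n=O_{\mathbb P}\left(r_n(\ln\ln n)^{-1/2}\right).$$

*In both cases, $\widehat H_n-H=O(n^{-1/10})$ a.s.*

The second lemma applies to any algorithm. For $v,J>0$, we say that condition $\mathrm W(v,J)$ holds if there is an odd, bounded, continuous function $Z$ such that, for every $f\in\mathcal F_L$, every $i$ and both signs,
$$\limsup_n\mathbb E_f\exp\left(-Z(v\pm n^{1/3}\Delta_{n,i})\right)<e^{-J}. \tag{5}$$

**Lemma 2.** *Assume* (A3). *Set $p=2\Lambda J/v^3$ if $\mathrm W(v,J)$ is assumed, and $p=0$ otherwise. Then $p\le1$. If the algorithm also has strong bound $S$, then*
$$p+\frac{\alpha\Lambda}{S^3}\le1$$
*with $\alpha=1$. If it satisfies* (P2) *as well, the inequality holds with $\alpha=2$.*

We deduce Theorems 1 and 2 in Section 4.1 and prove Lemma 1 in Section 4.2. Section 4.3 builds the functions used in the lower bounds. Lemma 2 and Theorem 3 are proved in Sections 4.4 and 4.5.

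### 4.1. Proof of Theorems 1 and 2

*Necessity.* Suppose that (P4) holds. Set $v=3b$, $u=2b/s^2$, and $Z(x)=u\max(-A,\min(x,A))$ with $A>0$. Since $e^{-Z(x)}\le e^{-ux}+e^{-uA}$, the left side of (5) is at most
$$\exp\left(-3bu+bu+s^2u^2/2\right)+e^{-uA}=e^{-2b^2/s^2}+e^{-uA}.$$
Taking $A$ large shows that $\mathrm W(3b,J)$ holds for every $J<2b^2/s^2$. As $J\uparrow2b^2/s^2$, we have $p\to4\Lambda/(27bs^2)$. Since (P4) implies (P2), Lemma 2 gives the necessity in Theorem 2.

Lemma 2 with $p=0$ gives the necessity in Parts 1 and 2 of Theorem 1. Under (P3), choose $x>0$ such that $\limsup_n\mathbb P_f(n^{1/3}\|\Delta_n\|>x)\le1/20$ for all $f$. Take $v=x+1$ and let $Z$ be the truncation to $[-1,1]$. The left side of (5) is then at most $e^{-1}+e/20<e^{-1/2}$. Lemma 2 applies with $p>0$ and $\alpha=2$, so $S^3>2\Lambda$.

*Sufficiency.* Part 1 of Theorem 2 follows from Part 1 of Lemma 1. Part 1 of Theorem 1 follows from Part 2 of Lemma 1 with the pair $(S/3,2S/3)$, for which $q=\Lambda/S^3$.

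Now assume (3), and choose disjoint sets of times with densities $4\Lambda/(27bs^2)$ and $2\Lambda/S^3$. On the first, run the weak tuning for the pair $(b,s)$, with output $\theta'_n$. On the second, run the strong tuning for the pair $(S/6,2S/3)$, with outputs $\theta''_n$ and $\widehat H_n$. Denote the errors by $\Delta'_n$ and $\Delta''_n$.

For $n\ge16$, let $\Pi_n$ truncate each coordinate to $[-t_n,t_n]$, where
$$t_n=\beta_n+r_n(\ln\ln n)^{-1/7}\sim Sr_n/6,$$
and set
$$\theta_n=\theta''_n+\widehat H_n^{-1}\Pi_n\left(\widehat H_n(\theta'_n-\theta''_n)\right). \tag{6}$$
Almost surely,
$$\|\Delta_n\|\le\|\Delta''_n\|+(1+o(1))t_n\le\left(\frac S6+\frac{2S}3+\frac S6+o(1)\right)r_n,$$
so (6) has strong bound $S$. On the other hand,
$$\Delta'_n=O_{\mathbb P}\left(r_n(\ln\ln n)^{-1/6}\right), \tag{7}$$
and $\widehat H_n(\theta'_n-\theta''_n)=(I+O(n^{-1/10}))(\Delta'_n-\Delta''_n)$ a.s. The norm of this vector is therefore at most $\beta_n+O_{\mathbb P}(r_n(\ln\ln n)^{-1/6})$. Hence $\mathbb P_f(\theta_n=\theta'_n)\to1$, and $(\theta_n)$ satisfies (2). This proves Part 2 of Theorem 2. Taking $bs^2$ large gives Part 3 of Theorem 1.

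It remains to obtain (P2) when $S^3=2\Lambda$. Run the weak tuning on a set of times whose counting function is equivalent to $n(\ln\ln n)^{-1/2}$, and the strong tuning on the complement, which has density $1$. Lemma 1, applied to the first procedure on its own time scale, shows that (7) still holds. The argument above then gives the strong bound $S$ and (P2). $\square$

### 4.2. Proof of Lemma 1

*The pilot.* By Chebyshev's inequality and the Borel–Cantelli lemma, a.s. all the averages of stage $m$ are within $m^{-8}$ of the true values for $m$ large. Since $D^2f$ is Lipschitz,
$$D'_m=\nabla f(\zeta_{m-1})+O(m^{-5}),\qquad\Gamma_m=D^2f(\zeta_{m-1})+O(m^{-2}).$$
By (A1), for $m$ large,
$$\|\zeta_m-\theta\|_2\le(1-a_1m^{-1/2})\|\zeta_{m-1}-\theta\|_2+O(m^{-11/2}).$$
Thus $x_m=m^5\|\zeta_m-\theta\|_2$ eventually satisfies $x_m\le(1-\frac12a_1m^{-1/2})x_{m-1}+O(m^{-1/2})$, and is bounded. Consequently,
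$$z_k-\theta=O(k^{-1/4}),\qquad H_k-H=O(k^{-1/10})\quad\text{a.s.} \tag{8}$$
The pilot uses $O(k^{19/20})$ observations before round $k$. The number of rounds complete at time $n$ is thus nonrandom and satisfies $k\sim qn/(2d)$.

*The weights.* For $k$ large, $w_{k,j}=0$ when $j\le y_*^3k/2$, and $c_j/c_k=(k/j)^{1/6}(1+o(1))$ uniformly over the other $j\le k$. Put $\tau(u)=(1-yu^{-1/3})_+$ and
$$I_1=\int_0^1u^{-1/3}\tau(u)\,du,\qquad I_2=\int_0^1u^{-2/3}\tau(u)\,du,\qquad I_3=\int_0^1u^{-1/3}\tau(u)^2\,du.$$
Then $I_3=I_1-yI_2$. The substitution $u=z^3$ gives $\varphi(y)=yI_3$, whence $\varphi'(y)=I_3-2yI_2$. At $y=y_*$ we obtain
$$I_3=K/y_*,\qquad I_1=3I_3/2,\qquad I_2/I_1=1/(3y_*).$$
Convergence of Riemann sums now yields
$$b_k:=L\sum_jw_{k,j}c_j^2\sim\frac{Lc_k^2}{3y_*},\qquad s_k^2:=\frac{\sigma^2}2\sum_j\frac{w_{k,j}^2}{c_j^2}\sim\frac{\sigma^2I_3}{2kc_k^2I_1^2}=\frac{2\sigma^2y_*}{9Kkc_k^2}.$$
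In particular,
$$b_ks_k^2\sim\frac{2\sigma^2L}{27Kk}\sim\frac{bs^2}{n}. \tag{9}$$

*Bias and noise.* Let $R(x)=f(\theta+x)-f(\theta)-\frac12x^THx$. By (A1), $\nabla R(x)=O(\|x\|^2)$. Together with (8), this gives
$$D_j=H(z_j-\theta)+B_j+\eta_j/c_j+O(j^{-2/5})\quad\text{a.s.},$$
where $B_{j,i}=(R(c_je_i)-R(-c_je_i))/(2c_j)$ and the coordinates $\eta_{j,i}$ are i.i.d., centred, with variance $\sigma^2/2$. The vector $\overline B_k=\sum_jw_{k,j}B_j$ is nonrandom, and $\|\overline B_k\|\le b_k$ for $k$ large by (A2).

The vector $\overline\eta_k=\sum_jw_{k,j}\eta_j/c_j$ is a nonrandom multiple of $\sum_ja_{k,j}\eta_j$, where
$$a_{k,j}=\frac{c_j}{c_k}\left(1-y_*\frac{c_j^2}{c_k^2}\right)_+.$$
These coefficients are uniformly bounded and unimodal in $j$, and $\sum_ja_{k,j}^2\sim kI_3$. Lindeberg's theorem gives
$$\overline\eta_k/s_k\xrightarrow{\mathcal D}\mathcal N(0,I). \tag{10}$$

Fix $i$, and interpolate linearly on $[0,1]$ the first $k$ partial sums of $(\eta_{j,i})_j$, divided by $\sqrt{\sigma^2k\ln\ln k}$. By Strassen's theorem [18], the uniform distance from this path to the set of absolutely continuous $F$ with $F(0)=0$ and $\int_0^1F'^2\le1$ tends to $0$ a.s. The $a_{k,j}$ have uniformly bounded total variation in $j$. Summation by parts and the Cauchy–Schwarz inequality therefore give
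$$\frac{|\sum_ja_{k,j}\eta_{j,i}|}{\sqrt{\sigma^2k\ln\ln k}}\le\Big(\frac1k\sum_ja_{k,j}^2\Big)^{1/2}+o(1),$$
that is,
$$\limsup_k\frac{\|\overline\eta_k\|}{s_k\sqrt{2\ln\ln k}}\le1\quad\text{a.s.} \tag{11}$$

*Conclusion.* These bounds show that $\sum_jw_{k,j}D_j=O(k^{-1/4})$ a.s. Since $I-HH_k^{-1}=O(k^{-1/10})$, formula (4) gives
$$\Delta_n=-\overline B_k-\overline\eta_k+O(n^{-7/20})\quad\text{a.s.},$$
and $7/20>1/3$. With the weak tuning, choose $c$ so that $b_k\sim bn^{-1/3}$. Then $s_k\sim sn^{-1/3}$ by (9), and (2) follows from (10). With the strong tuning, choose $c$ so that $\beta_n:=b_k\sim br_n$. Then $s_k\sim sr_n/\sqrt{2\ln\ln n}$, and Part 2 follows from (10) and (11). $\square$

### 4.3. Chains of perturbations

From now on (A3) holds. Let $\mathcal G_n=\sigma(U,Y_1,\dots,Y_n)$ and, for a bounded function $g$, set
$$V_n(g)=\frac1{2\sigma^2}\sum_{m=1}^ng(X_m)^2.$$
If $\tilde f-f$ is bounded, then on $\mathcal G_n$
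$$\ln\frac{d\mathbb P_f}{d\mathbb P_{\tilde f}}=V_n(\tilde f-f)+\Xi_n,\qquad\mathbb E_f\Xi_n=0,\qquad\mathbb E_f\Xi_n^2=2\mathbb E_fV_n(\tilde f-f), \tag{12}$$
where $\Xi_n=\sigma^{-2}\sum_{m\le n}(f-\tilde f)(X_m)(Y_m-f(X_m))$. By Pinsker's inequality, the restriction of $\mathbb P_f$ to $\mathcal G_n$ is continuous in total variation with respect to the uniform distance on $f$. By Jensen's inequality, every bounded $\mathcal G_n$-measurable $Q$ satisfies
$$\mathbb E_fQ\le\mathbb E_fV_n(\tilde f-f)+\ln\mathbb E_{\tilde f}e^Q. \tag{13}$$

Fix $L_0\in\,]0,L[$, $M\ge2$ and $M'>0$. A *block* of size $h>0$ and slope $u\in\mathbb R^d$ is a $C^3$ function $G$ whose third partial derivatives are bounded by $M'$, and such that
$$G(x)=u^Tx\ \text{ if }|x|\le h/M,\qquad G(x)=0\ \text{ if }|x|\ge Mh,\qquad|G(x)-u^Tx|\le L_0|x|^3\ \text{ for all }x.$$
Below, $C$ denotes constants depending only on $d,L,M,M'$. For a block, $|u|\le Ch^2$, $|G|\le Ch^3$, and the second derivatives are bounded by $Ch$.

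Given $\delta\in\,]0,1/2]$, a *chain* is a function
$$f(x)=-\tfrac12\|x\|_2^2+\sum_{k=1}^mG_k(x-u_1-\dots-u_{k-1}),\qquad m\ge0,$$
where $G_k$ is a block of size $h_k$ and slope $u_k$, with $h_k\le\delta h_{k-1}$ and $h_0=1$. Let $\mathcal C$ be the set of uniform limits of chains. It is complete for the uniform distance.

**Lemma 3.** *If $\delta$ is small enough, then $\mathcal C\subset\mathcal F_L$. Every $f\in\mathcal C$ has $H=-I$, and its second partial derivatives are $M'$-Lipschitz for $|\cdot|$. The map $f\mapsto\theta(f)$ is continuous on $\mathcal C$, and the maximizer of a chain is $u_1+\dots+u_m$.*

*Proof.* For a chain, set $t=u_1+\dots+u_m$, $y_k=x+u_k+\dots+u_m$ and $R_k(x)=G_k(y_k)-u_k^Ty_k$. Then
$$f(t+x)=\text{const}-\tfrac12\|x\|_2^2+\sum_kR_k(x).$$
For $\delta$ small, $|y_k-x|\le Ch_k^2\le h_k/(2M)$. Hence $R_k(x)=0$ if $|x|\le h_k/(2M)$, and $R_k(x)=-u_k^Ty_k$ if $|x|\ge2Mh_k$.

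If $\delta<1/(4M^2)$, the functions $D^2R_k$ thus have disjoint supports. The third derivatives of $f$ are then bounded by $M'$, and $-\frac32I\le D^2f\le-\frac12I$ for $\delta$ small. All the $R_k$ vanish near $0$, so $\theta(f)=t$ and $H=-I$.

Given $x$, let $k$ be the smallest index with $|x|>h_k/(2M)$; if there is none, all the $R_j(x)$ vanish. We have $R_j(x)=0$ for $j<k$, and $|y_j|\le(1+C\delta)|x|$ for $j\ge k$. For $j>k$ we have $|x|\ge2Mh_j$, so $|R_j(x)|\le Ch_j^2|x|$. Since $\sum_{j>k}h_j^2\le C\delta^2|x|^2$,
$$\Big|\sum_jR_j(x)\Big|\le\left(L_0(1+C\delta)^3+C\delta^2\right)|x|^3\le L|x|^3$$
for $\delta$ small. Thus (A2) holds for all $x$.

By the Arzelà–Ascoli theorem, a uniformly convergent sequence of chains converges locally in $C^2$. By uniform strong concavity, uniform convergence implies convergence of the maximizers. All the bounds above therefore pass to $\mathcal C$, and $\theta(\cdot)$ is continuous there. $\square$

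We fix such a $\delta$. For a chain $f$ and a function $g$, write $g^f=g(\cdot-\theta(f))$. Appending a block $G$ to $f$ gives $f+G^f$, and shifts the maximizer by the slope of $G$.

The next lemma turns properties that hold for each $f$ separately into uniform ones.

**Lemma 4.** *Suppose that an algorithm satisfies, on $\mathcal C$, some of the properties* (P1), (P2), $\mathrm W(v,J)$. *Let $\varepsilon,\gamma>0$. There are a chain $f_*$, a number $h_*>0$ and an integer $N_*$ such that every chain $f$ obtained by appending to $f_*$ blocks of size at most $h_*$ (possibly none) satisfies the corresponding ones among*
$$\mathbb P_f\left(\|\theta_n-\theta(f)\|\le(S+\varepsilon)r_n\text{ for all }n\ge N_*\right)\ge1-\gamma/8, \tag{14}$$
$$\mathbb P_f\left(\|\theta_n-\theta(f)\|\le\varepsilon r_n\right)\ge1-\gamma/2\quad(n\ge N_*), \tag{15}$$
$$\mathbb E_f\exp\left(-Z\big(v\pm n^{1/3}(\theta_n-\theta(f))_i\big)\right)\le e^{-J}\quad(n\ge N_*,\ i\le d). \tag{16}$$

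*Proof.* Let $\mathcal C_N$ be the set of $f\in\mathcal C$ satisfying the relevant inequalities with $N_*=N$. Since $H=-I$ on $\mathcal C$, these sets cover $\mathcal C$.

They are closed. Indeed, $\theta(f)$ and the restrictions of $\mathbb P_f$ to the $\mathcal G_n$ are continuous in $f$. So the left side of (16) is continuous, and that of (15) is upper semicontinuous. The left side of (14) is the infimum over $N'$ of the same probability with $n$ restricted to $[N,N']$, and is also upper semicontinuous.

By Baire's theorem, some $\mathcal C_{N_*}$ contains a ball of $\mathcal C$, which we may centre at a chain $f_*$. Appending blocks of size at most $h_*$ changes $f_*$ by at most $Ch_*^3$, so it suffices to take $h_*$ small. $\square$

We call the chains of Lemma 4 *admissible*. An admissible chain with last size $h_m$ *accepts* $h$ if $h\le\min(h_*,\delta h_m)$. Set $h(N)=r_N^{1/2}$.

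**Lemma 5.** *Let $\alpha\in\{1,2\}$. Suppose that an algorithm satisfies* (P1) *on $\mathcal C$, and also* (P2) *if $\alpha=2$. Let $\varepsilon>0$, $\gamma\in\,]0,1/4[$ and $T\ge1$, and let admissibility be defined by Lemma 4. Then the following statement is false.*

$(*)$ *For every large $N$ and every admissible chain $f$ accepting $h(N)$, there are a block $\Psi$ of size $h(N)$, an integer $n\in[N,TN]$, an index $i$ and a function $g$ such that:*

- *$\Psi+g$ is a block of size $h(N)$, and so is $\Psi-g$ if $\alpha=1$;*
- *$\nabla g(0)=we_i$ with $w\ge(S+3\varepsilon)r_n$;*
- *$\mathbb E_{f+\Psi^f}V_n(g^f)\le(1-4\gamma)\ln\ln N$.*

*Proof.* Assume $(*)$. Set $N_k=\lceil\exp(k^{1+\gamma})\rceil$, $h_k=h(N_k)$ and $l_k=\ln\ln N_k$. Since $N_{k+1}/N_k\ge\frac12\exp(k^\gamma)$,
$$h_{k+1}/h_k\to0,\qquad N_kh_{k+1}^6\to0. \tag{17}$$

We define admissible chains $f_k$, $k\ge k_0$, with $k_0$ large and $f_{k_0}=f_*$. Given $f_k$, apply $(*)$ with $N=N_k$ to obtain $\Psi_k,n_k,i_k,g_k,w_k$. Set $f_k^\circ=f_k+\Psi_k^{f_k}$ and $\mathbb P_k^\circ=\mathbb P_{f_k^\circ}$. By Markov's inequality, the event
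$$A_k=\left\{V_{n_k}(g_k^{f_k})\le(1-3\gamma)l_k\right\}$$
has $\mathbb P_k^\circ$-probability at least $\gamma$. For a sign $\omega_k$, let
$$E_k=\left\{\omega_k\left(\theta_{n_k}-\theta(f_k^\circ)\right)_{i_k}\le\varepsilon r_{n_k}\right\}.$$
We choose $\omega_k$ so that $\mathbb P_k^\circ(A_k\cap E_k)\ge\gamma/2$. If $\alpha=1$, this is possible because the two candidate events cover the sample space. If $\alpha=2$, we take $\omega_k=1$ and use (15). Then set
$$f_{k+1}=f_k+(\Psi_k+\omega_kg_k)^{f_k}.$$
By (17), this admissible chain accepts $h_{k+1}$. Let $f_\infty$ be the uniform limit of $(f_k)$.

For $k_0\le j<k$,
$$\theta(f_k^\circ)=\theta(f_j^\circ)+\omega_jw_je_{i_j}+O(h_{j+1}^2),$$
uniformly in $k$, and $h_{j+1}^2=o(r_{n_j})$. If $k_0$ is large, $E_j$ therefore implies $\|\theta_{n_j}-\theta(f_k^\circ)\|>(S+\varepsilon)r_{n_j}$. By (14), $\mathbb P_k^\circ(\bigcup_{j<k}E_j)\le\gamma/8$. The events $E'_k=E_k\setminus\bigcup_{j<k}E_j$ are disjoint, $E'_k\in\mathcal G_{n_k}$, and
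$$\mathbb P_k^\circ(A_k\cap E'_k)\ge3\gamma/8.$$

Next, $f_\infty-f_k^\circ=\omega_kg_k^{f_k}+O(h_{k+1}^3)$ uniformly. By (17),
$$V_{n_k}(f_\infty-f_k^\circ)^{1/2}\le V_{n_k}(g_k^{f_k})^{1/2}+o(1),$$
with a nonrandom $o(1)$. For $k$ large, $V_{n_k}(f_\infty-f_k^\circ)$ is thus at most $(1-2\gamma)l_k$ on $A_k$, and its $\mathbb P_k^\circ$-expectation is at most $l_k$.

Apply (12) to the pair $(f_k^\circ,f_\infty)$. For $k$ large, Chebyshev's inequality gives $\mathbb P_k^\circ(\Xi_{n_k}>\gamma l_k)\le2/(\gamma^2l_k)\le\gamma/8$. So the log-likelihood ratio is at most $(1-\gamma)l_k$ on a subset of $E'_k$ of $\mathbb P_k^\circ$-probability at least $\gamma/4$. Hence
$$\mathbb P_{f_\infty}(E'_k)\ge\frac\gamma4e^{-(1-\gamma)l_k}\sim\frac\gamma4k^{-(1-\gamma^2)}.$$
The right side is not summable, although the $E'_k$ are disjoint. This is a contradiction. $\square$

### 4.4. Proof of Lemma 2

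Fix $\varepsilon\in\,]0,1[$, $0<L_1<L_0<L$, an integer $T\ge3$ and $\gamma\in\,]0,1/4[$; they will be specified at the end. Set $\chi_0=(1+\varepsilon)^3L/L_1$.

**Step 1: the perturbations.** Let
$$\nu(x)=\sum_i\left(x_i^2+\eta^2\|x\|_2^2\right)^{1/2},$$
with $\eta>0$ so small that $L_1\nu(x)^2\le L_0|x|^2$. The function $\nu$ is homogeneous, smooth outside $0$, and satisfies $\nu(x)\ge\|x\|_2$.

By mollifying $\min(1,(1+\varepsilon/2-z)_+)$, choose a smooth $\kappa:[0,\infty[\,\to[0,1]$, equal to $1$ on $[0,\varepsilon/4]$, with
$$(1-z)_+\le\kappa(z)\le(1+\varepsilon-z)_+.$$
For $w,\lambda>0$, define
$$g_{w,\lambda,i}(x)=wx_i\,\kappa\left(\lambda\nu(x)^2/w\right).$$

Let $[\underline c,\overline c]\subset\,]0,\infty[$ contain the intervals $[vT^{-1/3},v]$ and $[(S+4\varepsilon)T^{-1/3},S+4\varepsilon]$, whenever $v$ or $S$ is given. Let $\chi$ be a smooth $[0,1]$-valued function with compact support in $]0,\infty[$, equal to $1$ on $[\varepsilon\underline c/(8L_1),\overline c/L_1]$. Set
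$$\Psi_h(x)=L_1\nu(x)^2\,\chi\left(\nu(x)^2/h^2\right)\sum_jx_j.$$
We claim that $M$ and $M'$ can be chosen so that, whenever $w/h^2\in[\underline c,\overline c]$,
$$\pm g_{w,L_1,i},\qquad\Psi_h,\qquad\Psi_h+g_{w,2L_1,i}\qquad\text{are blocks of size }h. \tag{18}$$

Indeed, $g_{w,\lambda,i}(x)=w^{3/2}g_{1,\lambda,i}(x/\sqrt w)$ and $\Psi_h(x)=h^3\Psi_1(x/h)$, where $g_{1,\lambda,i}$ and $\Psi_1$ are smooth, compactly supported, and linear near $0$. So only the remainder bound needs checking.

After subtraction of its linear part, each function in (18) has the form $\sum_jx_j\psi_j(x)$, and it suffices that $|\psi_j|\le L_1\nu^2$. This is clear for $\Psi_h$. For $\pm g_{w,L_1,i}$ it follows from $0\le1-\kappa(z)\le z$. For the last function, the only new coefficient is
$$\psi_i=L_1\nu^2\chi(\nu^2/h^2)-w\left(1-\kappa(2L_1\nu^2/w)\right)\le L_1\nu^2.$$
There are three cases for the lower bound.

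- If $\nu^2/h^2<\varepsilon\underline c/(8L_1)$, the subtracted term vanishes.
- If $\nu^2/h^2>\overline c/L_1$, the subtracted term is at most $w\le L_1\nu^2$.
- Otherwise $\chi=1$, and the subtracted term is at most $2L_1\nu^2$.

In each case $\psi_i\ge-L_1\nu^2$, which proves (18). With these $M,M'$ we fix $\delta$ by Lemma 3, and apply Lemma 4 to all the properties assumed of the algorithm.

**Step 2: the information carried by one observation.** For $a,\lambda,t>0$ and $x\ne0$, the substitution $z=(t/u)^{1/3}$ gives
$$\int_t^\infty\nu(x)^2\left(au^{-1/3}-\lambda\nu(x)^2\right)_+^2\frac{du}u=\frac{a^3}{\lambda t}\,\varphi\left(\frac{\lambda\nu(x)^2t^{1/3}}a\right)\le\frac{Ka^3}{\lambda t}.$$
Moreover, $\sum_ig_{w,\lambda,i}^2\le\nu^2((1+\varepsilon)w-\lambda\nu^2)_+^2$.

Let $\mathcal I=\{N+1,\dots,TN\}$, and set $\pi_m=1/\max(m-1,N)$ for $1\le m\le TN$. The integrand above is nonincreasing in $u$. Therefore, for all $x$ and $m$,
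$$\sum_{n\in\mathcal I,\ n\ge m}\frac1n\sum_{i=1}^dg_{an^{-1/3},\lambda,i}(x)^2\le\frac{(1+\varepsilon)^3Ka^3}{\lambda}\,\pi_m. \tag{19}$$
We also have
$$\sum_{m\le TN}\pi_m\le\ln T+2,\qquad\sum_{n\in\mathcal I}\frac1n\ge\ln T-1. \tag{20}$$

**Step 3: the observations required by the weak condition.** Assume $\mathrm W(v,J)$. Let $N\ge N_*$ and let $f$ be an admissible chain accepting $N^{-1/6}$. Set
$$B=\left\{x:\ L_1\nu(x-\theta(f))^2\le2vN^{-1/3}\right\},\qquad\mu(f)=\sum_{m\le TN}\pi_m\,\mathbb P_f(X_m\in B).$$

For $n\in\mathcal I$ and $i\le d$, let $g=g_{vn^{-1/3},L_1,i}$. By (18), the chains $f^\pm=f\pm g^f$ are admissible, with maximizers $\theta(f)\pm vn^{-1/3}e_i$. If $Q=n^{1/3}(\theta_n-\theta(f))_i$, then
$$\pm Q=v\pm n^{1/3}(\theta_n-\theta(f^\pm))_i.$$
By (13) and (16), $-\mathbb E_fZ(\pm Q)\le\mathbb E_fV_n(g^f)-J$. Since $Z$ is odd, adding these two inequalities gives $\mathbb E_fV_n(g^f)\ge J$.

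Divide by $n$ and sum over $n\in\mathcal I$ and $i\le d$. All the functions $g^f$ vanish outside $B$, so (19) and (20) yield
$$dJ(\ln T-1)\le\frac{(1+\varepsilon)^3Kv^3}{2\sigma^2L_1}\,\mu(f),$$
that is,
$$\mu(f)\ge\frac p{\chi_0}(\ln T-1). \tag{21}$$
This applies to $f=f_*$ for $N$ large, and $\mu(f)\le\ln T+2$. Letting $\varepsilon\to0$, $L_1\to L$ and $T\to\infty$ proves that $p\le1$.

When no weak condition is assumed, we take $B=\emptyset$ and $\mu=0$. Then (21) holds with $p=0$.

**Step 4: the observations left for the strong bound.** Assume (P1), and also (P2) if $\alpha=2$. Let $N$ be large, set $l=\ln\ln N$, and let $f$ be an admissible chain accepting $h(N)$. Take $\Psi=0$ if $\alpha=1$, and $\Psi=\Psi_{h(N)}$ if $\alpha=2$.

The admissible chain $f^\circ=f+\Psi^f$ has the same maximizer as $f$. It accepts $N^{-1/6}$, because $N^{-1/6}/h(N)=(2l)^{-1/6}\to0$. Hence (21) holds for $f^\circ$.

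For $n\in\mathcal I$, set
$$w_n=(S+4\varepsilon)(2l/n)^{1/3},\qquad g_{n,i}=g_{w_n,\alpha L_1,i}.$$
For $N$ large, $w_n\ge(S+3\varepsilon)r_n$. By (18), each $g_{n,i}$ then meets the first two requirements of $(*)$.

On $B$ we have $(g_{n,i}^f)^2\le2vw_n^2N^{-1/3}/L_1=O(l^{2/3}/N)$. Thus the observations made in $B$ contribute only $O(l^{2/3})$ to each $V_n(g_{n,i}^f)$. Applying (19) to the other observations gives
$$\sum_{n\in\mathcal I}\frac1n\sum_{i=1}^d\mathbb E_{f^\circ}V_n(g_{n,i}^f)\le\frac{(1+\varepsilon)^3K(S+4\varepsilon)^3\,l}{\alpha\sigma^2L_1}\left(\ln T+2-\mu(f^\circ)\right)+O(l^{2/3}),$$
uniformly in $f$. By (20) and (21), some pair $(n,i)$ satisfies $\mathbb E_{f^\circ}V_n(g_{n,i}^f)\le(\Theta+o(1))\,l$, where
$$\Theta=\frac{(S+4\varepsilon)^3}{\alpha\Lambda}\left(\chi_0\frac{\ln T+2}{\ln T-1}-p\right).$$

As $\varepsilon\to0$, $L_1\to L$ and $T\to\infty$, $\Theta$ tends to $S^3(1-p)/(\alpha\Lambda)$. Suppose that $p+\alpha\Lambda/S^3>1$. This limit is then less than $1$, so the parameters fixed at the beginning can be chosen with $\Theta<1-4\gamma$. With this choice $(*)$ holds, which contradicts Lemma 5. $\square$

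### 4.5. Proof of Theorem 3

The attainability of $S^3=\Lambda$ follows from Theorem 1, and $\frac{27}2\sigma^2L>1.8\Lambda$ because $K>0.135$. It remains to prove the lower bound.

Let $E$ be the cubic Euler spline, defined by $E(x)=x-x^3/3$ on $[-1,1]$ and $E(x+2)=-E(x)$. It is of class $C^2$, with $|E|\le2/3$, $|E'''|=2$ a.e., $E'(0)=1$ and $E''(0)=0$.

For every $\varepsilon>0$, there is a smooth compactly supported function $G$, equal to $x$ near $0$, with
$$|G|\le2/3+\varepsilon,\qquad|G'''|\le2+\varepsilon.$$
To construct it, take the odd function equal to $x$ on $[0,\eta]$ and to $\eta+E(x-\eta)$ on $[\eta,\infty[$. Mollify it with an even kernel supported in $[-\eta/2,\eta/2]$. Then multiply by $\psi(\eta x)$, where $\psi$ is a fixed smooth $[0,1]$-valued cutoff equal to $1$ near $0$. The two bounds hold for $\eta$ small.

Fix $L_0<L$. For $w>0$, set
$$G_w(x)=wa\,G(x/a),\qquad a^2=\frac{(2+\varepsilon)w}{6L_0}.$$
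Then $G_w'(0)=w$, $|G_w'''|\le6L_0$, and
$$\sup G_w^2\le\frac{(2/3+\varepsilon)^2(2+\varepsilon)}{6L_0}\,w^3.$$

Take $w=(S+3\varepsilon)r_N$. With $M'=6L$ and $M$ large, independent of $N$, the functions $\pm G_{w/2}$ are blocks of size $h(N)$. By Lemma 3, the corresponding set $\mathcal C$ is contained in the class of Theorem 3.

In $(*)$, take $\alpha=2$, $T=1$, $n=N$, $\Psi=-G_{w/2}$ and $g=2G_{w/2}$. The first two requirements hold. Whatever the design,
$$V_N(g^f)\le\frac N{2\sigma^2}\sup g^2\le\frac{(2/3+\varepsilon)^2(2+\varepsilon)(S+3\varepsilon)^3}{12\sigma^2L_0}\,\ln\ln N.$$
As $\varepsilon\to0$ and $L_0\to L$, the coefficient of $\ln\ln N$ tends to $2S^3/(27\sigma^2L)$. If this number were less than $1$, then $(*)$ would hold for suitable $\varepsilon$, $L_0$ and $\gamma$, contradicting Lemma 5. Hence $S^3\ge\frac{27}2\sigma^2L$. $\square$

## References

[1] J. R. Blum. Multidimensional stochastic approximation methods. *Ann. Math. Statist.* **25** (1954), 737–744.

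[2] L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** (1996), 2524–2535.

[3] H. Chen. Lower rate of convergence for locating a maximum of a function. *Ann. Statist.* **16** (1988), 1330–1334.

[4] J. Dippon, J. Renz. Weighted means in stochastic approximation of minima. *SIAM J. Control Optim.* **35** (1997), 1811–1827.

[5] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* **22** (1994), 238–270.

[6] J. C. Duchi, S. Haque. An information-theoretic lower bound in time-uniform estimation. Conference on Learning Theory, 2024; arXiv:2402.08794.

[7] B. Efron, C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case. *J. Amer. Statist. Assoc.* **66** (1971), 807–815.

[8] V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* **38** (1967), 191–200.

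[9] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35** (1964), 36–72.

[10] J. Kiefer, J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* **23** (1952), 462–466.

[11] H. Lam, H. Li, X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443.

[12] H. Lam, X. Zhang, X. Zhang. Enhanced balancing of bias-variance tradeoff in stochastic estimation: a minimax perspective. arXiv:1902.04673.

[13] M. G. Low. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23** (1995), 824–835.

[14] A. Mokkadem, M. Pelletier. Multivariate compact law of the iterated logarithm for averaged stochastic approximation algorithms. *Serdica Math. J.* **46** (2020), 335–356.

[15] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** (1992), 838–855.

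[16] B. T. Polyak, A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* **26** (1990), 126–133.

[17] J. Sacks, D. Ylvisaker. Linear estimation for approximately linear models. *Ann. Statist.* **6** (1978), 1122–1137.

[18] V. Strassen. An invariance principle for the law of the iterated logarithm. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **3** (1964), 211–226.

[19] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
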